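\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\title{Many Warm Starts at Additive Cost by Shared Distance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $K$ candidate starting points for a convex problem, one would like to converge as fast as if the best of them were known. Running a solver from each point achieves this with $K$ times as many oracle calls. We show that the true cost is additive. If some candidate is within distance $D$ of a minimizer of a $G$-Lipschitz convex function, then $(1+o(1))(K+G^2D^2/\eps^2)$ first-order oracle calls suffice for accuracy $\eps$, and no deterministic method has a smaller leading constant. For $L$-smooth functions the complexity is $\Theta(K+\sqrt{LD^2/\eps})$, and the corresponding statement holds for every H\"older class in between. Our methods are not given $D$, and the bounds depend neither on the dimension nor on how bad the other candidates are. The main tool is the lower bound on the distance to a solution that D-Adaptation uses to set a learning rate. We compute it for all candidates from a single stream of subgradients.
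\end{abstract}

\section{Introduction}

Let $f:\R^p\to\R$ be convex and $G$-Lipschitz, with a non-empty set of minimizers $X_*$ and minimal value $f_*$. An oracle call at a point $x$ returns $f(x)$ and a subgradient $g\in\partial f(x)$. We want a point with $f(x)-f_*\le\eps$, and we are handed $K\ge2$ \emph{starts} $c_1,\dots,c_K$. These might be solutions of earlier instances, or the outputs of several learned predictors. Write
\[
D_i=\operatorname{dist}(c_i,X_*),\qquad D=\min_{i}D_i .
\]
From $c_i$, the subgradient method needs about $G^2D_i^2/\eps^2$ calls, which is optimal for a single start \citep{ny83}. The difficulty is that we do not know which start is close. Comparing the values $f(c_i)$ does not tell us, since the start with the lowest value can be arbitrarily far from $X_*$.

The standard remedy is to run one solver per start and let them take turns. This uses
\[
K\cdot\frac{G^2D^2}{\eps^2}
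\]
calls. The factor $K$ is also the best general guarantee in the literature on warm starts with several predictions, where \citet{bs25} avoid it only with side information about the instance. Aggregation methods from online learning replace $K$ by $\log K$, but they also replace $D$ by the diameter of the set of starts, so a single bad prediction ruins the bound. As far as we know, it has been open whether any first-order method can compete with the best start without a multiplicative loss.

We settle this question. Algorithm~\ref{alg:main} reaches accuracy $\eps$ within
\[
(1+o(1))\left(K+\frac{G^2D^2}{\eps^2}\right)
\]
calls, where $o(1)$ vanishes as the second factor grows. Every deterministic method needs $K+G^2D^2/\eps^2-2$ calls in the worst case. To leading order, then, each extra start costs one oracle call. An accelerated variant has an additive overhead on smooth and weakly smooth functions too, and it is optimal up to an absolute constant.

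Our starting point is the D-Adaptation method of \citet{dm23}. It turns the observed subgradients into an increasing lower bound on the distance from the initial point to the solution, and uses that bound as a step size. We keep one such bound for every start, and use the bounds to decide where to call the oracle.

\begin{algorithm}[t]
\caption{\label{alg:main}Subgradient method with shared distance bounds}
\begin{algorithmic}
\STATE \textbf{Input:} starts $c_1,\dots,c_K$, margin $\delta>0$, Lipschitz constant $G$
\STATE $z_i=c_i$ and $d_i=0$ for all $i$; \ $R=\delta K^{3/4}$
\FOR{$k=1$ \textbf{to} $n$}
  \STATE $d=\min_i d_i$; if $d=\infty$, leave the loop
  \STATE If $d>R$, set $R=\delta\,(K+d^2/\delta^2)^{3/4}$
  \STATE $\cA=\{i: d_i\le R\}$
  \STATE $x_k=\sum_{i\in\cA}w_iz_i$, where $w_i\propto\exp\bigl(-d_i^2/(4R\delta)\bigr)$ and $\sum_{i\in\cA}w_i=1$
  \STATE $g_k\in\partial f(x_k)$, \ $u=g_k/G$
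  \FOR{$i\in\cA$}
    \STATE $\lambda_i=\max\bigl(0,\ \delta+\ip{u}{z_i-x_k}\bigr)$
    \STATE If $\lambda_i>0$, replace $(d_i,z_i)$ by $(d_i^+,z_i^+)$ from \eqref{eq:update}
  \ENDFOR
\ENDFOR
\STATE Return the queried point $\hat x_n$ with the smallest value of $f$
\end{algorithmic}
\end{algorithm}

\section{Algorithm}

Let $x_*$ be a minimizer. Every subgradient satisfies $\ip{g_k}{x_k-x_*}\ge0$. Summing with weights $\lambda_k\ge0$ and applying Cauchy--Schwarz gives the bound behind D-Adaptation,
\begin{equation}\label{eq:dadapt}
\|c-x_*\|\ \ge\ \frac{\sum_k\lambda_k\ip{g_k}{c-x_k}}{\left\|\sum_k\lambda_kg_k\right\|}.
\end{equation}
\citet{dm23} take $c$ to be the point from which the $x_k$ were generated. The inequality does not require this. It holds for every $c$, and different points $c$ may use different weights. One oracle call can therefore raise the lower bounds of many starts at once.

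We apply this with a margin. Let $\delta=\eps/G$ and $u=g_k/G$. Unless $x_k$ is already $\eps$-optimal,
\begin{equation}\label{eq:cut}
\ip{u}{x_k-x_*}\ge\delta .
\end{equation}
For each start we store a lower bound $d_i$ and a point $z_i=c_i-s_i$ with $\|s_i\|=d_i$. They encode the inequality $\ip{s_i}{c_i-x_*}\ge d_i^2$. Adding \eqref{eq:cut} to it with the weight $\lambda_i$ from Algorithm~\ref{alg:main}, and arguing as in \eqref{eq:dadapt}, leads to the update
\begin{equation}\label{eq:update}
v_i=s_i+\lambda_iu,\qquad
d_i^+=\frac{d_i^2+\lambda_i^2+\lambda_i\ip{u}{s_i}}{\|v_i\|},\qquad
z_i^+=c_i-d_i^+\frac{v_i}{\|v_i\|}.
\end{equation}
If $v_i=0$ we set $d_i^+=\infty$, and the start is never used again. The update always satisfies $(d_i^+)^2\ge d_i^2+\lambda_i^2$.

It remains to choose the query. Since $x_k$ is a weighted average of the points $z_i$, we have
\[
\sum_{i\in\cA}w_i\lambda_i\ge\delta
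\]
whatever the oracle returns. There are now two cases. If no $\lambda_i$ exceeds $R$, a soft minimum of the numbers $d_i^2$ grows by at least $\delta^2$. This is the same progress that a single start would be guaranteed. If some $\lambda_i$ exceeds $R$, that start leaves the active set $\cA$. The first case can occur about $D^2/\delta^2$ times, because $\min_id_i\le D$. The second can occur about $K$ times.

\begin{theorem}\label{thm:main}
Let $f$ be convex and $G$-Lipschitz, let $\delta=\eps/G$, and put $P=K+G^2D^2/\eps^2$. Algorithm~\ref{alg:main} returns a point with $f(\hat x_n)-f_*\le\eps$ whenever
\[
n>P+14P^{3/4}\log K .
\]
\end{theorem}

Logarithms are natural. Since $K\le P$, the right-hand side is $(1+o(1))P$. The algorithm does not know $D$: it sets $R$ from the current lower bound $\min_id_i$. When an upper bound on $D$ is available, the result takes the form of a convergence rate.

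\begin{theorem}\label{thm:rate}
Let $R>0$ with $R\ge D$, and suppose that $\beta=\sqrt{n-K}-2\log K\ge1$. Run Algorithm~\ref{alg:main} with this fixed $R$ and with $\delta=R/\beta$, leaving the loop if $\cA$ becomes empty. Then
\[
f(\hat x_n)-f_*\le\frac{GR}{\sqrt{n-K}-2\log K}.
\]
\end{theorem}

Taking turns gives a rate of order $GR\sqrt{K/n}$. By Theorem~\ref{thm:rate}, one can use as many as $K=n/2$ starts and keep the single-start rate up to a constant.

\subsection{Why Is the Overhead Linear?}

Experience with expert advice suggests an overhead of $\log K$. However, the oracle is called at one point, and in high dimension its answer may rule out only one start. The calls spent in this way can be made useless for the rest of the problem, so the two costs add.

\begin{theorem}\label{thm:lower}
Let $n\ge K-1$ and $G,R>0$. There are starts $c_1,\dots,c_K\in\R^{n+2}$ with the following property. For every deterministic method making $n$ oracle calls, there are a convex $G$-Lipschitz function with $D\le R$ and an oracle for it such that the output $\hat x$ satisfies
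\[
f(\hat x)-f_*\ge\frac{GR}{\sqrt{n-K+2}} .
\]
\end{theorem}

In particular, accuracy $\eps<GR$ requires at least $K+G^2R^2/\eps^2-2$ calls.

\section{Accelerated Variant}

We now replace the Lipschitz assumption by the condition
\begin{equation}\label{eq:holder}
\|g-g'\|\le L\|x-x'\|^{\nu}\qquad\text{for all }g\in\partial f(x),\ g'\in\partial f(x'),
\end{equation}
where $\nu\in[0,1]$. Smooth functions have $\nu=1$. The optimal number of calls from a single start at distance $R$ is of order
\[
N(R)=\left(\frac{LR^{1+\nu}}{\eps}\right)^{\theta},\qquad\theta=\frac{2}{1+3\nu}.
\]

Algorithm~\ref{alg:acc} combines the shared bounds with the accelerated level step of \citet{lan15}. It works in phases, each of which aims at a level $\ell$ below the best known value. Every call in a phase yields either an accelerated step or an inequality of the form \eqref{eq:cut}.

The level may lie below $f_*$, and then the bounds $d_i$ are not valid. They must therefore be reset in every phase. If the bad starts also had to be ruled out again, we would pay $K$ calls per phase. To prevent this, we delete a start from the set $\cS$ when $\lambda_i>6R$. This test turns out to be safe even when the level is wrong.

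\begin{algorithm}[t]
\caption{\label{alg:acc}Accelerated method with shared distance bounds}
\begin{algorithmic}
\STATE \textbf{Input:} starts $c_1,\dots,c_K$, constants $L,\nu$, accuracy $\eps$
\STATE $\bar x=c_1$
\FOR{$j=1,2,\dots$}
  \STATE $\cS=\{1,\dots,\min(K,2^j)\}$; replace $\bar x$ by the best of $\bar x$ and the $c_i$, $i\in\cS$
  \STATE Choose $R$ so that $N(R)=2^j$; \ $\Delta=LR^{1+\nu}$
  \WHILE{$\Delta>\eps$}
    \STATE \emph{Start of a phase}
    \STATE $\ell=f(\bar x)-\Delta/2$, \ $T=\lceil(32LR^{1+\nu}/\Delta)^{\theta}\rceil$, \ $\delta=R/\sqrt T$
    \STATE $x=\bar x$, \ $t=1$; \ $z_i=c_i$ and $d_i=0$ for $i\in\cS$
    \WHILE{$t\le T$ and $\cA=\{i\in\cS:d_i\le R\}$ is not empty}
      \STATE $z=\sum_{i\in\cA}w_iz_i$, where $w_i\propto\exp\bigl(-d_i^2/(24R\delta)\bigr)$ and $\sum_{i\in\cA}w_i=1$
      \STATE $\alpha=2/(t+1)$, \ $y=(1-\alpha)x+\alpha z$
      \STATE $g\in\partial f(y)$, \ $\gamma=\max\bigl(\|g\|,\Delta/(8\delta)\bigr)$, \ $u=g/\gamma$
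      \IF{$f(y)+\ip{g}{z-y}\le\ell+\delta\gamma$}
        \STATE $x=y-\alpha\delta u$, \ $t=t+1$ \hfill\emph{(accelerated step)}
      \ELSE
        \STATE $\lambda_i=\max\bigl(0,\ \delta+\ip{u}{z_i-z}\bigr)$ for $i\in\cA$ \hfill\emph{(shared step)}
        \STATE Apply \eqref{eq:update} to every $i\in\cA$ with $\lambda_i>0$
        \STATE Delete from $\cS$ every $i\in\cA$ with $\lambda_i>6R$
      \ENDIF
    \ENDWHILE
    \STATE Replace $\bar x$ by the better of $\bar x$ and $x$; \ $\Delta=3\Delta/4$
  \ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:acc}
There is an absolute constant $C$ such that, for every convex $f$ that has a minimizer and satisfies \eqref{eq:holder}, Algorithm~\ref{alg:acc} has $f(\bar x)-f_*\le\eps$ after at most
\[
C\min_i\bigl(i+N(D_i)\bigr)\ \le\ C\bigl(K+N(D)\bigr)
\]
oracle calls. For $\nu=1$ this is $\mathcal O\bigl(K+\sqrt{LD^2/\eps}\bigr)$.
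\end{theorem}

The first bound depends on the position of a good start in the list, and not on the length of the list. The next theorem shows that both terms of the second bound are needed. Part (b) is the classical single-start bound, which we include for completeness.

\begin{theorem}\label{thm:lower-smooth}
Fix $\nu\in[0,1]$ and $L,R,\eps>0$, and consider convex functions satisfying \eqref{eq:holder}.
\begin{enumerate}
\item[(a)] There are $K$ starts in $\R^K$ such that any randomized method that is $\eps$-accurate with probability $2/3$ on every function with $D=0$ needs at least $K/2-1$ calls.
\item[(b)] Let all starts be the origin of $\R^{n+1}$. Every deterministic method making $n$ calls has error at least $LR^{1+\nu}(n+1)^{-(1+3\nu)/2}/32$ on some function with $D\le R$.
\end{enumerate}
\end{theorem}

\section{Discussion}

\subsection{Learning the starts}

Suppose that $f$ is random and the starts are fixed in advance. For $L$-smooth functions, Theorem~\ref{thm:acc} bounds the expected number of calls until accuracy $\eps$ is reached by
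\[
C\Bigl(K+\sqrt{L/\eps}\ \mathbb E\min_i\operatorname{dist}(c_i,X_*)\Bigr).
\]
The expectation is the $K$-medians benchmark of \citet{bs25}, and here it is multiplied by a factor that does not depend on $K$. For Lipschitz functions, Theorem~\ref{thm:main} and Jensen's inequality give the bound $(1+o(1))(K+G^2\,\mathbb E[D^2]/\eps^2)$. The quantity to minimize when choosing the starts is then the $K$-means objective.

\subsection{A preconditioner for each start}

The starts interact only through the numbers $\lambda_i$ and $d_i$, so each may have its own norm $\|x\|_i^2=\ip{x}{H_ix}$ with $H_i\succ0$. Scale the norms so that $f$ is $G$-Lipschitz in each of them. In \eqref{eq:update}, take $v_i=s_i+\lambda_iH_i^{-1}u$ and measure $v_i$ in $\|\cdot\|_i$. Lemma~\ref{lem:bound} then applies in the inner product of start $i$, and the rest of the proof is unchanged. Theorems~\ref{thm:main} and~\ref{thm:rate} hold with $D=\min_i\min_{x_*\in X_*}\|c_i-x_*\|_i$.

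\subsection{Limitations}

Our bounds count oracle calls. Each step also takes $\mathcal O(Kp)$ arithmetic operations and memory, so running time is saved only when the oracle is the dominant cost. This is the case, for example, for a dense empirical risk with many more than $K$ samples. We have not tested the methods numerically.

As with a single start, deciding when to stop requires extra information, such as $f_*$ or an upper bound on $D$. Without it, Algorithm~\ref{alg:main} certifies an alternative at every step: either its best point is $\eps$-optimal, or $D_i\ge d_i$ for all $i$.

The results do not extend to an oracle that gives only noisy subgradients. On the real line, take the starts $\pm\rho/2$ and the two functions $(4\eps/\rho)|x\mp\rho/2|$. Both have $D=0$, and their $\eps$-optimal sets are disjoint. Their subgradients differ by at most $8\eps/\rho$. Under Gaussian noise of fixed variance, the number of calls needed to tell them apart grows without bound in $\rho$.

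\section{Related Work}

We group earlier work by technique, and indicate which parts of our methods come from each.

\subsection{Warm starts from predictions}

\citet{dinitz21} bounded the running time of a matching algorithm by the error of a learned dual solution, and \citet{sambharya24} learn warm starts for continuous problems. Portfolios of predictions were introduced by \citet{dinitz22}, whose methods use the structure of particular combinatorial problems. For search in a sorted array, several predictions can be used at a small additive cost \citep{dinitz24}.

The closest work is that of \citet{bs25}. They treat the solver as a black box whose running time is bounded by the distance from the prediction to the solution. They compete with the best of $K$ predictions up to a factor $\mathcal O(K)$, and show that a learned partition of the instances can avoid this factor. Our results do not improve their bound for black boxes. They show that in convex optimization the factor disappears, with no side information, once the runs share their oracle calls.

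\subsection{Estimating the distance to a solution}

\citet{ch22}, \citet{dm23} and \citet{dog} estimate the distance from one initial point in order to set a step size. Recent parameter-free methods also adapt to growth and smoothness \citep{jtz26}, again from one initial point. Our formula for $d_i^+$ is Option II of \citet{dm23}, with the margin in \eqref{eq:cut} retained. We rely on two features of their estimate: it never exceeds the true distance, and it remains valid when the subgradients were collected somewhere else.

\subsection{Aggregation of experts}

Running many learners on one gradient, evaluated at their weighted average, is the design of MetaGrad \citep{metagrad}. \citet{foster17} and \citet{cutkosky19} combine learners that have different scales or norms. These are regret bounds, and regret against several starts must depend on the distances between them, as random linear losses show already for $K=2$. We escape this because all of our inequalities hold for one point $x_*$, so a single deep cut disqualifies a start.

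Our weights are exponential weights for a square loss \citep{kw99}. The usual analysis by exp-concavity needs a temperature of order $R^2$, which would leave a term $R^2\log K/\delta^2$. We need only one tangent inequality, at $\lambda=\delta$, and it holds at the much lower temperature $4R\delta$.

\subsection{Level and outer approximation methods}

Summarizing past cuts by one half-space, whose distance from the initial point increases, goes back to \citet{haugazeau}. The same device appears in the ROMMA algorithm of \citet{romma}. Level methods are due to \citet{lnn95}, and the accelerated step in Algorithm~\ref{alg:acc} and its analysis follow \citet{lan15}. These methods measure distance from a single center at a time.

\subsection{Deflation}

For quadratic functions an additive overhead is classical. Deflated conjugate gradients \citep{saad00} spends one matrix-vector product on each of $K$ given vectors, and then optimizes over their span without further products. This relies on the linearity of the gradient, which is not available for general convex functions.

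\section{Conclusion}

In first-order convex optimization, the cost of not knowing which of $K$ starts is best is of order $K$ additional oracle calls. This holds from the Lipschitz case to the smooth case, and in the Lipschitz case we have also identified the leading constant. The lower bounds of D-Adaptation make this possible, because they can be computed for points from which no solver was ever run. We do not know whether the arithmetic cost can be made additive as well.

\appendix

\section{Core Theory}

We first isolate the operation that the two algorithms have in common. Each start has a state $(d_i,z_i)$, initially $(0,c_i)$. Whenever $d_i$ is finite, $s_i=c_i-z_i$ has norm $d_i$. A \emph{shared step} has parameters $\delta,R>0$ and $\Lambda\ge\delta$, and requires the active set $\cA=\{i:d_i\le R\}$ to be non-empty. With $\tau=4\Lambda\delta$, it forms
\[
W=\sum_{i\in\cA}e^{-d_i^2/\tau},\qquad w_i=\frac{e^{-d_i^2/\tau}}{W},\qquad z=\sum_{i\in\cA}w_iz_i .
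\]
It then receives a vector $u$ with $\|u\|\le1$, sets $\lambda_i=\max(0,\delta+\ip{u}{z_i-z})$ for $i\in\cA$, and applies \eqref{eq:update} wherever $\lambda_i>0$. Algorithm~\ref{alg:main} uses $\Lambda=R$, and Algorithm~\ref{alg:acc} uses $\Lambda=6R$.

We call the step \emph{valid} for a point $x_*$ if $\ip{u}{z-x_*}\ge\delta$. We call it \emph{deep} if $\lambda_i>\Lambda$ for some $i\in\cA$.

\begin{lemma}\label{lem:bound}
Every shared step satisfies $(d_i^+)^2\ge d_i^2+\lambda_i^2$ for all $i\in\cA$. If all steps since initialization are valid for $x_*$, then $d_i\le\|c_i-x_*\|$ for all $i$.
\end{lemma}

\begin{proof}
Nothing changes when $\lambda_i=0$, so let $\lambda_i>0$. Write $r=d_i^2+\lambda_i^2+\lambda_i\ip{u}{s_i}$ for the numerator in \eqref{eq:update}. Expanding $\|v_i\|^2$ gives
\[
2r=\|v_i\|^2+d_i^2+\lambda_i^2\left(2-\|u\|^2\right)\ \ge\ \|v_i\|^2+d_i^2+\lambda_i^2\ \ge\ 2\|v_i\|\sqrt{d_i^2+\lambda_i^2}.
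\]
In particular $r>0$. The first claim follows if $v_i\ne0$, and it is trivial if $v_i=0$.

For the second claim we show by induction that $d_i$ is finite and
\begin{equation}\label{eq:invariant}
\ip{s_i}{c_i-x_*}\ge d_i^2 .
\end{equation}
This holds initially. In a valid step with $\lambda_i>0$,
\[
\ip{u}{z_i-x_*}=\ip{u}{z_i-z}+\ip{u}{z-x_*}\ge\lambda_i .
\]
Since $c_i-x_*=s_i+(z_i-x_*)$, we obtain
\[
\ip{v_i}{c_i-x_*}\ \ge\ d_i^2+\lambda_i\ip{u}{s_i}+\lambda_i\ip{u}{z_i-x_*}\ \ge\ r>0 .
\]
Hence $v_i\neq0$. The new vector $s_i^+=d_i^+v_i/\|v_i\|$ satisfies $\ip{s_i^+}{c_i-x_*}\ge d_i^+r/\|v_i\|=(d_i^+)^2$, which proves \eqref{eq:invariant}. Cauchy--Schwarz and $\|s_i\|=d_i$ finish the proof.
\end{proof}

The next lemma is the key estimate. It does not assume that the steps are valid.

\begin{lemma}\label{lem:count}
Consider consecutive shared steps with the same parameters, on at most $K$ starts. Let $d$ and $d'$ be the values of $\min_id_i$ before and after these steps, and suppose that $d'\le R$. Then the number of steps that are not deep is at most
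\[
\frac{(d')^2-d^2}{\delta^2}+\frac{4\Lambda}{\delta}\log K .
\]
If $\Lambda\ge R$, the number of deep steps is at most $K-1$.
\end{lemma}

\begin{proof}
No $d_i$ decreases, so the active set only shrinks and $W$ never increases. Consider a step that is not deep, and put $\xi_i=(\lambda_i-\delta)/(2\Lambda)$ for $i\in\cA$. Since $0\le\lambda_i\le\Lambda$ and $\delta\le\Lambda$, we have $|\xi_i|\le1/2$ and
\[
\frac{\lambda_i^2}{\tau}=\frac{(\delta+2\Lambda\xi_i)^2}{4\Lambda\delta}
=\frac{\delta^2}{\tau}+\xi_i+\frac{\Lambda}{\delta}\xi_i^2
\ \ge\ \frac{\delta^2}{\tau}+\xi_i+\xi_i^2 .
\]
The inequality $e^{-\xi-\xi^2}\le1-\xi$ holds for $|\xi|\le1/2$, and therefore
\[
e^{-\lambda_i^2/\tau}\le e^{-\delta^2/\tau}(1-\xi_i).
\]
By the definition of $z$,
\[
\sum_{i\in\cA}w_i\lambda_i\ \ge\ \delta+\Bigl\langle u,\sum_{i\in\cA}w_iz_i-z\Bigr\rangle=\delta ,
\]
so $\sum_{i\in\cA}w_i\xi_i\ge0$. Together with Lemma~\ref{lem:bound}, this bounds the new value of $W$:
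\[
W^+\le\sum_{i\in\cA}e^{-(d_i^2+\lambda_i^2)/\tau}=W\sum_{i\in\cA}w_ie^{-\lambda_i^2/\tau}\le e^{-\delta^2/\tau}\,W .
\]
Before the steps, $W\le Ke^{-d^2/\tau}$. After them, a start attaining $d'$ is active, so $W\ge e^{-(d')^2/\tau}$. If $m$ of the steps are not deep, it follows that
\[
\frac{m\delta^2}{\tau}\le\log K+\frac{(d')^2-d^2}{\tau},
\]
which is the first claim.

In a deep step, some active start receives $d_i^+\ge\lambda_i>\Lambda\ge R$ and becomes inactive. At least one start is active at the end, which gives the second claim.
\end{proof}

\subsection{Known radius}

\begin{theorem*}[Theorem~\ref{thm:rate}]
With a fixed $R\ge D$ and $\delta=R/\beta$, where $\beta=\sqrt{n-K}-2\log K\ge1$, Algorithm~\ref{alg:main} satisfies $f(\hat x_n)-f_*\le GR/\beta$.
\end{theorem*}

\begin{proof}
Choose $i_*$ and $x_*\in X_*$ with $\|c_{i_*}-x_*\|=D$. Suppose that every queried point has $f(x_k)-f_*>G\delta$. By convexity, every step is then valid for $x_*$. Lemma~\ref{lem:bound} gives $d_{i_*}\le D\le R$ throughout, so all $n$ steps are performed. Lemma~\ref{lem:count}, with $\Lambda=R\ge\delta$, yields
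\[
n\ \le\ \beta^2+4\beta\log K+K-1\ \le\ (\beta+2\log K)^2+K-1=n-1,
\]
a contradiction.
\end{proof}

\subsection{Unknown radius}

\begin{theorem*}[Theorem~\ref{thm:main}]
With $\delta=\eps/G$ and $P=K+D^2/\delta^2$, Algorithm~\ref{alg:main} satisfies $f(\hat x_n)-f_*\le\eps$ whenever $n>P+14P^{3/4}\log K$.
\end{theorem*}

\begin{proof}
Suppose that every queried point has $f(x_k)-f_*>\eps$. As in the previous proof, all steps are valid, $\min_id_i\le D$ throughout, and all $n$ steps are performed.

Divide the steps into stages $j=1,\dots,J$ on which $R$ is constant. Let $q_j$ be the value of $\min_id_i^2/\delta^2$ at the beginning of stage $j$, so $q_1=0$, and put $q_{J+1}=D^2/\delta^2$. Write $P_j=K+q_j\le P$. Stage $j$ uses the radius $R=\delta P_j^{3/4}$. This is at least $\delta$ and at least $\delta\sqrt{q_j}$, so the stage begins with a non-empty active set.

Apply Lemma~\ref{lem:count} to all steps of stage $j$ except the last one. After those steps the active set is still non-empty, and $\min_id_i^2/\delta^2\le q_{j+1}$. Counting the last step as well, the length of the stage is at most
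\[
q_{j+1}-q_j+4P_j^{3/4}\log K+K .
\]
Summing over the stages gives
\begin{equation}\label{eq:stages}
n\le\frac{D^2}{\delta^2}+JK+4\log K\sum_{j=1}^JP_j^{3/4}.
\end{equation}

A new stage begins only when $\min_id_i>R$. For $j<J$ this means that
\[
P_{j+1}>K+P_j^{3/2}\ge2P_j ,
\]
where we used $K\ge2$ and the inequality $2+a^{3/2}\ge2a$ for $a\ge2$. Consequently
\[
\sum_{j=1}^JP_j^{3/4}\le\frac{P^{3/4}}{1-2^{-3/4}}\le\frac52P^{3/4}.
\]
For $j\ge2$ we also have $P_j\ge K^{3/2}$, and hence $K\le P_j^{3/4}$. Thus $JK\le K+\sum_jP_j^{3/4}$. Substituting into \eqref{eq:stages},
\[
n\le P+\frac52(1+4\log K)P^{3/4}\le P+14P^{3/4}\log K,
\]
since $\log K\ge\log2$. This contradicts the assumption on $n$.
\end{proof}

\section{Accelerated Setting}

Let $g\in\partial f(y)$ and $g'\in\partial f(x)$. Convexity gives $f(x)\le f(y)+\ip{g'}{x-y}$, so by \eqref{eq:holder},
\begin{equation}\label{eq:upper}
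f(x)\le f(y)+\ip{g}{x-y}+L\|x-y\|^{1+\nu}.
\end{equation}
The next three lemmas concern one phase of Algorithm~\ref{alg:acc}. In them, $\bar x$ is the best point at the beginning of the phase, and $h(\cdot)=f(y)+\ip{g}{\cdot-y}$ is the linear lower bound on $f$ given by the current call. Note that $\gamma>0$, $\|u\|\le1$ and $\delta\le R$. A start that is deleted from $\cS$ has $d_i^+\ge\lambda_i>R$ and is inactive anyway. The shared steps of a phase are therefore exactly those of the previous section, with $\Lambda=6R$.

\begin{lemma}\label{lem:acc-steps}
If a phase makes $T$ accelerated steps, it ends with $f(x)\le f(\bar x)-\Delta/4$.
\end{lemma}

\begin{proof}
Let $x_t$ be the value of $x$ after $t$ accelerated steps, and let $\alpha_t=2/(t+1)$. Then
\[
x_t=(1-\alpha_t)x_{t-1}+\alpha_t(z-\delta u),\qquad\|x_t-y\|\le\alpha_t\delta .
\]
The test that triggers the step gives
\[
h(z-\delta u)=h(z)-\frac{\delta\|g\|^2}{\gamma}\le\ell+\delta\left(\gamma-\frac{\|g\|^2}{\gamma}\right)\le\ell+\frac\Delta8 ,
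\]
because either $\gamma=\|g\|$ or $\delta\gamma=\Delta/8$. Put $e_t=f(x_t)-\ell-\Delta/8$. Since $h$ is affine and $h\le f$, inequality \eqref{eq:upper} yields
\[
e_t\le(1-\alpha_t)e_{t-1}+L(\alpha_t\delta)^{1+\nu}.
\]
Multiply by $t(t+1)$ and sum over $t$. As $t(t+1)(1-\alpha_t)=(t-1)t$, the sum telescopes:
\[
T(T+1)e_T\le2^{1+\nu}L\delta^{1+\nu}\sum_{t=1}^T\frac{t}{(t+1)^{\nu}}\le4L\delta^{1+\nu}T^{2-\nu}.
\]
Using $\delta=R/\sqrt T$ and the choice of $T$, we get
\[
e_T\le4LR^{1+\nu}T^{-(1+3\nu)/2}\le\Delta/8 .
\]
Hence $f(x_T)\le\ell+\Delta/4=f(\bar x)-\Delta/4$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $D_i\le R$. Suppose that a phase begins with $i\in\cS$ and $f(\bar x)-f_*\le\Delta$. Then it ends with $i\in\cS$, and the new best point has error at most $3\Delta/4$.
\end{lemma}

\begin{proof}
Choose $x_*\in X_*$ with $\|c_i-x_*\|\le R$.

We first show that $i$ is not deleted. Consider a shared step in which $i$ is active. Then $\|z_i-x_*\|\le d_i+R\le2R$. Moreover $h(z)>\ell+\delta\gamma$, while $h(x_*)\le f_*\le f(\bar x)=\ell+\Delta/2$. Therefore
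\[
\delta+\ip{u}{z_i-z}=\ip{u}{z_i-x_*}+\delta+\frac{h(x_*)-h(z)}{\gamma}
\ \le\ 2R+\frac{\Delta}{2\gamma}\ \le\ 2R+4\delta\ \le\ 6R .
\]
So $\lambda_i\le6R$, whether or not $\ell\ge f_*$.

If $\ell<f_*$, then $f(\bar x)-f_*<\Delta/2$ already, and the best value never increases. If $\ell\ge f_*$, every shared step has
\[
\ip{u}{z-x_*}=\frac{h(z)-h(x_*)}{\gamma}>\delta ,
\]
so it is valid for $x_*$. By Lemma~\ref{lem:bound}, start $i$ stays active. The phase is finite by Lemma~\ref{lem:count}, so it ends after $T$ accelerated steps, and Lemma~\ref{lem:acc-steps} applies.
\end{proof}

\begin{lemma}\label{lem:cost}
A phase in round $j$ of the outer loop makes at most
\[
2T+24\sqrt T\log(2^j)+2+k
\]
oracle calls, where $k$ is the number of starts it deletes. This holds for every value of $D$.
\end{lemma}

\begin{proof}
There are at most $T$ accelerated steps, and they do not change the states $(d_i,z_i)$. Every deep step deletes a start, so there are at most $k$ of them. Apply Lemma~\ref{lem:count} to all shared steps except the last one, with $\Lambda=6R$ and at most $2^j$ starts. It bounds the number of those steps that are not deep by
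\[
\frac{R^2}{\delta^2}+\frac{24R}{\delta}\log(2^j)=T+24\sqrt T\log(2^j).
\]
The last shared step and the final evaluation of $f(x)$ take two more calls.
\end{proof}

\begin{theorem*}[Theorem~\ref{thm:acc}]
Algorithm~\ref{alg:acc} has $f(\bar x)-f_*\le\eps$ after at most $C\min_i(i+N(D_i))$ oracle calls.
\end{theorem*}

\begin{proof}
We first bound the cost of round $j$. In each of its phases $\eps<\Delta\le LR^{1+\nu}$, and $\theta\in[1/2,2]$. Hence
\[
T\le2\left(\frac{32LR^{1+\nu}}{\Delta}\right)^{\theta}\le2^{11}N(R)=2^{j+11}.
\]
The middle expression grows by a factor of at least $(4/3)^{1/2}$ from one phase to the next. Summing over the phases of the round, $\sum T=\mathcal O(2^j)$ and $\sum\sqrt T=\mathcal O(2^{j/2})$, with absolute constants. The round evaluates at most $2^j$ starts and deletes at most $2^j$. Since $\log(2^j)\le2^{j/2}$, Lemma~\ref{lem:cost} shows that it makes $\mathcal O(2^j)$ calls.

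Now fix $i$, and let $j\ge1$ be the smallest integer with $2^j\ge\max(i,N(D_i))$. Then $2^j\le2(i+N(D_i))$, so the first $j$ rounds make $\mathcal O(i+N(D_i))$ calls in total.

Round $j$ begins with $i\in\cS$ and $D_i\le R$. Applying \eqref{eq:upper} at the minimizer nearest to $c_i$, with the subgradient $0$, gives
\[
f(\bar x)-f_*\le f(c_i)-f_*\le LR^{1+\nu}=\Delta .
\]
By Lemma~\ref{lem:phase}, the conditions $i\in\cS$ and $f(\bar x)-f_*\le\Delta$ are preserved from phase to phase. The round ends with $\Delta\le\eps$, and $f(\bar x)$ never increases afterwards.
\end{proof}

\section{Lower Bounds}

Throughout this section we treat the output of a method that makes $n$ calls as its query number $n+1$.

\subsection{Lipschitz functions}

We add a block of $K$ coordinates to the resisting oracle of \citet{ny83}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=n-K+2\ge1$ and $\rho=2KR$. Write points of $\R^{n+2}$ as $(a,b)\in\R^K\times\R^m$, and take $c_i=(\rho e_i,0)$. The oracle keeps a pool of $G$-Lipschitz affine functions. Initially it consists of the zero function and
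\[
A_0=\frac{G}{\sqrt K}\Bigl(\rho-\sum_{i=1}^Ka_i\Bigr),\qquad
A_i=Ga_i\quad(1\le i\le K),\qquad
B_l^{\pm}=G\Bigl(\frac{R}{\sqrt m}\pm b_l\Bigr)\quad(1\le l\le m).
\]
At a query, the oracle selects the function in the pool with the largest value, breaking ties by a fixed order. It returns the value and gradient of this function and marks it. When one of $B_l^+,B_l^-$ is marked, the other is removed from the pool. When $K-1$ of $A_1,\dots,A_K$ are marked, the remaining one is removed. A marked function is never removed.

The maximum over the pool is at least $GR/\sqrt m$ everywhere in two situations. The first is that both $B_l^+$ and $B_l^-$ are present for some $l$. The second is that all of $A_1,\dots,A_K$ are present. Indeed $\sqrt KA_0+\sum_{i\ge1}A_i=G\rho$, so the maximum is then at least $G\rho/(K+\sqrt K)\ge GR$.

Ending both situations takes $m+K-1=n+1$ marks. One of them therefore still holds when query $n+1$ is made, and that query receives a value of at least $GR/\sqrt m$.

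After this query, remove further unmarked functions until exactly one $A_{i_*}$ with $i_*\ge1$ is missing, and exactly one sign $\sigma_l$ is left for each $l$. Let $f$ be the maximum of the remaining functions. They include every marked function, and they were in the pool at all times. Hence every answer was the value and a subgradient of $f$.

Finally, $f\ge0$, and all remaining functions vanish at $x_*=(\rho e_{i_*},-R\sigma/\sqrt m)$. Thus $f_*=0$ and $D\le\|c_{i_*}-x_*\|=R$.
\end{proof}

\subsection{H\"older smooth functions}

We use local smoothing, as in \citet{gn15}. For a convex $1$-Lipschitz function $F$ and $\beta>0$, consider the Moreau envelope and its rescaling
\[
E_\beta F(x)=\min_y\Bigl\{F(y)+\frac{\|y-x\|^2}{2\beta}\Bigr\},\qquad S_\beta F=\frac L2\beta^{\nu}E_\beta F .
\]
We recall the standard properties of $E_\beta F$. It is convex, it lies between $F-\beta/2$ and $F$, and it has the same infimum and minimizers as $F$. Its gradient is $(x-y)/\beta$, where $y$ attains the minimum. This gradient has norm at most $1$ and is $1/\beta$-Lipschitz.

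Two consequences follow. First, $S_\beta F$ satisfies \eqref{eq:holder}, because $\min(2,r/\beta)\le2(r/\beta)^\nu$ for $r>0$. Second, since $\|y-x\|\le\beta$, the value and gradient of $S_\beta F$ at $x$ depend only on the restriction of $F$ to the closed ball of radius $\beta$ around $x$.

\begin{proof}[Proof of Theorem~\ref{thm:lower-smooth}(a)]
Let $\mu=40K^3$, $\rho=20K\mu+2K(1+2\eps/L)$ and $c_i=\rho e_i$. Draw independent exponential variables $\omega_1,\dots,\omega_K$ with mean $\mu$, and an independent uniform index $i_*$. Define
\[
A_0(x)=\frac{1}{\sqrt K}\Bigl(\rho-\sum_{i=1}^Kx_i\Bigr),\qquad A_i(x)=x_i-\omega_i .
\]
For $U\subseteq[K]=\{1,\dots,K\}$, let $F_U$ be the maximum of $0$, $A_0$ and the $A_i$ with $i\in U$. The objective is $f=S_1F_{[K]\setminus\{i_*\}}$. It is non-negative and vanishes at $c_{i_*}$, so $D=0$.

We show that a method making $n$ calls succeeds with probability at most $(n+1)/K+1/10$, which implies the claim. We may fix the random bits of the method, and we may assume that $n+1<K$.

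Consider a simulation that does not involve $i_*$. It begins with $U=\emptyset$. At a query $x$, it adds to $U$ the index $i\notin U$ with the largest $A_i(x)$, and then answers according to $S_1F_U$. Call the query \emph{ambiguous} if some index $i'$ that remains outside $U$ has $A_{i'}(x)\ge A_i(x)-2$.

At a query that is not ambiguous, every such $A_{i'}$ lies below $A_i$ on the unit ball around $x$. The answer is then the same for all $S_1F_V$ with $V\supseteq U$. Suppose that none of the $n+1$ queries is ambiguous and that $i_*$ is outside the final set $U$. By induction, the run on $f$ coincides with the simulation, and its output satisfies
\[
f(\hat x)=S_1F_{[K]}(\hat x)\ge\frac L2\inf F_{[K]} .
\]
We have $\sqrt KA_0+\sum_{i\ge1}A_i=\rho-\sum_i\omega_i$. If $\sum_i\omega_i\le20K\mu$, this gives $F_{[K]}\ge1+2\eps/L$ everywhere, so $f(\hat x)>\eps$.

It remains to bound the probabilities of the three exceptions. The index $i_*$ lies in the final set $U$ with probability $(n+1)/K$. By Markov's inequality, $\sum_i\omega_i>20K\mu$ has probability at most $1/20$.

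For ambiguity, condition on the indices added to $U$ before a given query, on their order, and on their variables $\omega_i$. This determines the earlier queries and the current one. The only information it gives about the other variables is a separate lower bound on each, namely that it lost the earlier comparisons. They are therefore independent shifted exponential variables, with densities at most $1/\mu$. For any two of them, $|A_i(x)-A_{i'}(x)|\le2$ has conditional probability at most $4/\mu$. A union bound over at most $K^2/2$ pairs and $K$ queries gives $2K^3/\mu=1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-smooth}(b)]
Let $m=n+1$ and $\beta=R/(8m^{3/2})$. At query number $l$, choose an unused coordinate $i_l$ at which the query is largest in absolute value, and let $\sigma_l\in\{\pm1\}$ be its sign. Answer according to $S_\beta F_l$, where
\[
F_l(x)=\max\Bigl(-\frac{R}{\sqrt m},\ \max_{r\le l}\bigl(\sigma_rx_{i_r}-3r\beta\bigr)\Bigr).
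\]
At query $l$, every piece with $r>l$ is at least $3\beta$ below piece $l$. Hence $F_l=F_m$ on the ball of radius $\beta$ around that query, and all answers agree with $f=S_\beta F_m$.

The minimum of $F_m$ is $-R/\sqrt m$. It is attained at $-(R/\sqrt m)\sum_r\sigma_re_{i_r}$, so $D\le R$. At the output, which is query $m$, we have $F_m\ge-3m\beta$, and therefore $E_\beta F_m\ge-4m\beta=-R/(2\sqrt m)$. It follows that
\[
f(\hat x)-f_*\ \ge\ \frac L2\beta^{\nu}\frac{R}{2\sqrt m}\ \ge\ \frac{LR^{1+\nu}}{32\,m^{(1+3\nu)/2}} . \qedhere
\]
\end{proof}

\end{document}
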